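# The Price of Expressiveness: Sharp Worst-Case Instability of Gaussian Mixture Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-based flow models (π-Flow) replace network evaluations with a closed-form Gaussian mixture (GM) policy on each $C$-dimensional chunk of the state. GM policies can match any $N$-step trajectory, and their dependence on the state is credited with making them robust. We show that the first guarantee cannot be strengthened to include the second, whatever the number of components. We consider $N\to\infty$ Euler steps on a regular grid bounded away from $t=0$ and $t=1$, and trajectories with bounded initial states and clean-data predictions. For fixed $C$, the best matching policy has worst-case Jacobian norm $\Theta(N^2)$. In the worst case, the largest initial perturbation that a policy can absorb at a small constant error is $N^{-(1+o(1))N/C}$. For every $C=o(N)$, the best matching policy amplifies infinitesimal perturbations by $N^{(1+o(1))N/C}$ in the worst case, and exactly matching a nearly straight trajectory already forces this rate. Finally, for fixed $C$, we construct a synthetic high-dimensional teacher such that, on 99% of initial states, the teacher and the simple DX policy are stable while every factorized GM policy is unstable.

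## 1 Introduction

Flow matching models generate samples by integrating an ODE, at the cost of one network evaluation per step. π-Flow (Chen et al., 2025b) reduces this cost by letting the network output a *policy*, a cheap velocity field that is integrated over many substeps. The DX policy stores clean-data predictions that depend only on time. The GMFlow policy (Chen et al., 2025a) stores a Gaussian mixture and recomputes its prediction from the current state by Bayes' rule.

Chen et al. (2025b) support the GMFlow policy on two grounds. They prove that it is *expressive*: $N\cdot C$ components approximate any $N$ prescribed state–velocity pairs in $\mathbb R^C$. They also argue that it is *robust* to perturbations of the initial state. Their appendix suggests, without proof, that these goals may conflict and that a larger $C$ helps robustness.

This raises the question of how far the expressiveness theorem can be improved. Given enough components, can a GM policy follow every bounded trajectory stably? We show that it cannot, and we determine the optimal rates. The obstruction comes from Bayes' rule, so it applies to every mixing distribution.

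Our results, all for regular grids bounded away from the endpoints, are the following:

- For fixed $C$, the optimal worst-case Jacobian norm is $\Theta(N^2)$ and the optimal worst-case robustness radius is $N^{-(1+o(1))N/C}$. The impossibility results allow a small constant imitation error (Theorem 1).
- For all $C=o(N)$, the optimal worst-case amplification under exact matching is $N^{(1+o(1))N/C}$. A ripple of amplitude $N^{-\log N}$ forces the same exponent (Theorem 2).
- For fixed $C$, there is an exact flow teacher for which, on most initial states, DX is robust under the on-policy imitation loss and no factorized GM policy is (Theorem 3).

## 2 Preliminaries

**Coordinates.** Let $x_t=(1-t)\xi+t\epsilon$, where $\xi\in\mathbb R^C$ is clean data and $\epsilon$ is standard Gaussian noise. A clean-data prediction $m$ defines the velocity $(x_t-m)/t$. In the variables $u=x_t/t$ and $\lambda=(1-t)/t$, the flow ODE becomes $du/d\lambda=m$. An Euler step from $t_n$ to $t_{n+1}$ becomes exactly
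$$u_{n+1}=u_n+h_n\,m(u_n,\lambda_n),\qquad h_n=\lambda_{n+1}-\lambda_n. \tag{1}$$
We call a solution of (1) a *rollout*.

Put $\zeta_n=\lambda_n^2$ and $d_n=\zeta_{n+1}-\zeta_n$. Throughout, the grid $t_0>\dots>t_N$ is *regular*: for a fixed $\kappa\ge1$,
$$\lambda_n,\quad Nh_n,\quad Nd_n\ \in\ [1/\kappa,\kappa].$$
This covers uniform and time-shifted grids on any fixed closed segment of $(0,1)$. On such grids, lengths in $u$ and in $x_t$ agree up to constant factors, as do errors in predictions and in velocities.

**Trajectories.** Fix $M\ge1$. A *trajectory* consists of an initial state with $\|u_0\|\le M\sqrt C$ and predictions $y_0,\dots,y_{N-1}$ with $\|y_n\|\le1$. Its states are $u_{n+1}=u_n+h_ny_n$. All norms are Euclidean or operator norms unless marked otherwise.

**Mixture policies.** A nonzero measure $p$ on $\mathbb R^C$ defines the posteriors
$$P_{u,\lambda}(d\xi)\ \propto\ \exp\left(\lambda u\cdot\xi-\tfrac12\lambda^2\|\xi\|^2\right)p(d\xi). \tag{2}$$
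We require only that the normalizer be finite for all $u$ and all $\lambda\ge\lambda_0$. The *mixture policy* of $p$ predicts the mean $m(u,\lambda)$ of $P_{u,\lambda}$.

Every GMFlow policy has this form: take $p$ to be its predicted mixture divided by the likelihood at the source state. Our impossibility results hold for all mixture policies. Our constructions use finitely many point masses, which is the discrete-support case of GMFlow in Chen et al. (2025b).

Let $\Sigma(u,\lambda)$ be the covariance of $P_{u,\lambda}$. Differentiating (2) gives the classical identity (Hatsell & Nolte, 1971)
$$\nabla_u m=\lambda\Sigma\succeq0. \tag{3}$$

**Measures of robustness.** A policy *matches* a trajectory if $m(u_n,\lambda_n)=y_n$ for all $n<N$. We hold the policy fixed and perturb the state. Write $\Sigma_n=\Sigma(u_n,\lambda_n)$.

- The *stiffness* is $\max_{n<N}\lambda_n\|\Sigma_n\|$.
- The *amplification* is $\|(I+h_{N-1}\lambda_{N-1}\Sigma_{N-1})\cdots(I+h_0\lambda_0\Sigma_0)\|$. For a matching policy, this is $\|\partial u_N/\partial u_0\|$.
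- The *$\delta$-radius* is the supremum of all $\varrho$ such that every rollout $(\tilde u_n)$ with $\|\tilde u_0-u_0\|\le\varrho$ satisfies $\max_{n<N}\|m(\tilde u_n,\lambda_n)-y_n\|\le\delta$. It is zero if there is no such $\varrho$.

Let $\mathsf S(N,C)$ be the supremum over trajectories of the infimum of the stiffness over matching mixture policies. Define $\mathsf A(N,C)$ in the same way for amplification. Let $\mathsf R_\delta(N,C)$ be the infimum over trajectories of the supremum of the $\delta$-radius over all mixture policies.

For comparison, the DX policy $m(u,\lambda_n)=y_n$ has stiffness $0$, amplification $1$ and infinite radius.

**Constants.** The letters $c$ and $b$ denote small and large positive constants that may change between lines. These constants, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$ and $M$. When $C$ is declared fixed, they may also depend on $C$. We always take $N$ sufficiently large.

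## 3 The Expressiveness–Robustness Trade-off

### 3.1 Fixed Chunk Size

The hard predictions are those of the *zigzag*, which visits the coordinate vectors in turn:
$$y_{2k}=0,\qquad y_{2k+1}=e_{1+(k\bmod C)}. \tag{4}$$

**Theorem 1** (Optimal stiffness and robustness radius). *Fix $C$. There are constants $0<\delta_1\le\delta_0\le1/8$ such that, for each fixed $\delta\in(0,\delta_0]$,*
$$\mathsf S(N,C)=\Theta(N^2),\qquad \mathsf R_\delta(N,C)=N^{-(1+o(1))N/C}.$$
*Moreover, every mixture policy has the following properties with respect to the zigzag.*

*(a) If its predictions at the states of a zigzag trajectory have errors at most $\delta_0$, its stiffness is at least $cN^2$.*

*(b) Among initial states of norm at most $M\sqrt C+1$, those whose rollouts satisfy $\max_n\|m(\tilde u_n,\lambda_n)-y_n\|\le\delta_0$ have total volume at most $(b/N)^N$.*

*(c) Among the same states, those whose rollouts satisfy $\frac1N\sum_n\|m(\tilde u_n,\lambda_n)-y_n\|^2\le\delta_1^2$ have total volume at most $(b/N)^{N/2}$.*

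We prove (a)–(c) in §A and construct optimal policies in §C.

**Mechanism.** Each step multiplies the posterior by a broad Gaussian window, so the posterior's spread is nearly nonincreasing. We show that every period of the zigzag consumes a fixed amount of its standard deviation. The policy must therefore begin with standard deviation of order $N$, although its mean stays bounded. By (3), most steps then expand volume by a factor of order $N$.

**Exact integration.** The instability is not caused by Euler's method. Let $y(\lambda)$ be a continuous curve in the unit ball, with $y(\lambda_n)=y_n$ from (4), whose average over each $[\lambda_n,\lambda_{n+1}]$ is within $\delta_0/2$ of $y_n$.

**Corollary 1.** *Fix $C$ and any mixture policy. Among initial states of norm at most $M\sqrt C+1$, those whose exact ODE solutions satisfy $\|m(u(\lambda),\lambda)-y(\lambda)\|\le\delta_0/2$ throughout $[\lambda_0,\lambda_N]$ have total volume at most $e^{-cN^2}$.*

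### 3.2 Larger Chunks and Smoother Trajectories

One might hope to avoid Theorem 1 by increasing $C$ or by considering only smooth trajectories. To examine both, define the *ripple* of amplitude $a\in(0,1]$:
$$u_n=(-1)^{n+1}\beta e_1,\qquad y_n=(-1)^n\frac{2\beta}{h_n}e_1,\qquad \beta=\frac a{2\kappa N}. \tag{5}$$
It is a trajectory with $a/\kappa^2\le\|y_n\|\le a$. Put $\ell_a=\log(N/a)$.

**Theorem 2** (Optimal amplification, uniformly in the chunk size). *With constants independent of $C$,*
$$\frac{cN^2}{C\log N}\le\mathsf S(N,C)\le\frac{bN^2}{C}\qquad(1\le C\le N^2),$$
$$\left(\frac{cN}{\log N}\right)^{N/C}\le\mathsf A(N,C)\le(bN\log N)^{\lceil N/C\rceil}\qquad(1\le C\le N).$$
*In particular, $\mathsf A(N,C)=N^{(1+o(1))N/C}$ whenever $C=o(N)$.*

*More generally, suppose $\ell_a\le cN$. Any mixture policy with errors at most $a/(2\kappa^2)$ at the states of the ripple has stiffness at least $cN^2/(C\ell_a)$ and amplification at least $(cN/\ell_a)^{N/C}$.*

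The lower bounds are proved in §B and the upper bounds in §C.

**Chunk size.** A larger chunk helps because the unavoidable volume expansion can be shared among $C$ directions. Bounded worst-case stiffness requires $C\gtrsim N^2/\log N$, and $C=N^2$ suffices.

**Smoothness.** Take a grid uniform in $t$ and $a=N^{-\log N}$. The ripple's states are then samples of a sinusoid whose derivatives of every fixed order tend to zero. Matching it still costs amplification $N^{(1-o(1))N/C}$. This statement needs an error tolerance below the ripple's amplitude, which is the regime of arbitrary accuracy covered by the original expressiveness theorem.

## 4 A Stable Teacher With No Stable Factorized GM Student

The zigzag would matter less if only unstable teachers could produce it. We show that a stable teacher can produce it from most initial states.

Let $m^*$ be the exact posterior mean of a data distribution on $\mathbb R^{LC}$. A *factorized* mixture policy applies a separate mixture policy to each of the $L$ chunks, as π-Flow does. For a policy $m$ with rollout $(\tilde u_n)$, define
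$$\mathcal L(\tilde u_0)=\frac1N\sum_{n<N}\|m(\tilde u_n,\lambda_n)-m^*(\tilde u_n,\lambda_n)\|^2.$$
Up to bounded weights, this is the on-policy imitation loss of Chen et al. (2025b) on our grid.

**Theorem 3** (DX can be robust when no factorized GM policy is). *Fix $C$. There is $\delta>0$ such that, for every large $N$, there are an integer $L$ and a mixture of $N$ degenerate Gaussians on $\mathbb R^{LC}$ with the following property. Draw $u_0$ from its noisy marginal at time $t_0$. With probability at least $0.99$:*

*(a) The teacher's $N$-step Euler map is $b$-Lipschitz on the unit ball around $u_0$.*

*(b) The DX policy that stores the teacher's predictions from $u_0$ has $\mathcal L(\tilde u_0)\le b\|\tilde u_0-u_0\|^2$ on that ball.*

*(c) Every factorized mixture policy, even one chosen with knowledge of $u_0$, has $\mathcal L(\tilde u_0)>\delta^2$ at some point with $\|\tilde u_0-u_0\|\le(b/N)^{N/(2C)}$.*

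The proof is in §D. The teacher's first chunk follows the zigzag, and the other chunks act as a clock. Each Euler step slightly undershoots their variance, which moves the posterior to the next mixture component. A factorized policy cannot consult those chunks.

## 5 Related Work

The closest result is the expressiveness theorem of Chen et al. (2025b). It uses convex separation and the Richter–Tchakaloff theorem, and it does not control the Jacobian of the resulting policy. ArcFlow (Yang et al., 2026) proves an interpolation theorem for velocities that are sums of exponentials in time. Park et al. (2026) study teacher reliability in π-Flow using policies that also depend only on time. Our lower bounds do not apply to such policies, and they identify one worst-case advantage of that design.

Salmona et al. (2022) and Tam et al. (2026) show that maps from a Gaussian to well-separated modes must have large derivatives. There the target distribution is prescribed. Here only one bounded path is prescribed, and the policy may choose any distribution. Gao et al. (2026) give Grönwall upper bounds on amplification for a given Gaussian mixture. Gatmiry et al. (2026) bound time derivatives along typical trajectories. Gao & Jiao (2026) obtain sharp analyticity bounds and construct distributions whose trajectories encounter large posterior variance. To our knowledge, these works do not address the instability shared by all distributions that realize a given path.

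Several of our tools are classical. Counting zeros by complex growth, as in §B, is the method used for nodal sets by Donnelly & Fefferman (1988). The monotone second moments in §A and §B play a role similar to the frequency function of Poon (1996). The construction in §C lets one group of terms dominate at each step, as in the usual examples showing that Descartes' rule of signs is sharp.

## 6 Conclusion

GM policies can match every bounded $N$-step trajectory, but for $C=o(N)$ the optimal worst-case amplification is $N^{(1+o(1))N/C}$, regardless of the number of components. A general robustness guarantee must therefore restrict the trajectories, use much larger chunks, or give up the posterior-mean form of the policy.

**Limitations.** The results are asymptotic and worst-case, and they do not contradict the empirical advantage of GMFlow over DX on images. The teacher in Theorem 3 is synthetic, depends on the grid, and has many chunks, of which only one is shown to fail. For growing $C$, our stiffness bounds differ by a factor of $\log N$, and our instability bound concerns only infinitesimal perturbations.

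## A Proof of Theorem 1: Impossibility

In this section $C$ is fixed. We first prove a variance bound that covers both prescribed trajectories and rollouts, and then convert it into a volume bound.

Take any states $u_0,\dots,u_N$, with slopes $s_n=(u_{n+1}-u_n)/h_n$. Write $P_n=P_{u_n,\lambda_n}$, with expectation $\mathbb E_n$, mean $m_n$ and total variance $V_n=\operatorname{tr}\Sigma_n$. Call $n<N$ *good* if both $s_n$ and $m_n$ are within $\delta_0$ of the zigzag prediction $y_n$. Put $\ell=2C+2$.

**Proposition 1.** *For a sufficiently small constant $\delta_0$, the following holds. Suppose that $\|u_0\|\le M\sqrt C+1$, that $\sum_{n<N}(\|s_n\|^2+\|m_n\|^2)\le8N$, and that all but at most $J$ indices are good. Then, for all $n<N$,*
$$V_n+bN\ge c\,(N-n-\ell J)_+^2.$$

### A.1 A Monotone Spread

Let $\varphi_n(\xi)=\lambda_nu_n\cdot\xi-\zeta_n\|\xi\|^2/2$. Completing the square gives
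$$\varphi_{n+1}-\varphi_n=-\frac{d_n}2\|\xi-o_n\|^2+\text{const},\qquad o_n=\frac{u_n+\lambda_{n+1}s_n}{\lambda_n+\lambda_{n+1}}. \tag{6}$$
Hence
$$\frac{dP_{n+1}}{dP_n}=e^{d_nq_n},\qquad q_n(\xi)=\tfrac12\left(\rho_n^2-\|\xi-o_n\|^2\right),$$
where $\rho_n\ge0$ is determined by normalization. Jensen's inequality gives $\mathbb E_nq_n\le0$, so $\rho_n^2\le V_n+\|m_n-o_n\|^2$.

The measure $P_{n+1}-P_n$ has the same sign as $q_n$. Therefore
$$W_n:=\int q_n\,d(P_{n+1}-P_n)=\int|q_n|\,d|P_{n+1}-P_n|\ge0.$$
Expanding the square,
$$2W_n=V_n-V_{n+1}+\|m_n-o_n\|^2-\|m_{n+1}-o_n\|^2. \tag{7}$$

The hypotheses imply $\|u_n\|\lesssim1$ and $\|o_n\|\lesssim1+\|s_n\|$. Thus there is a constant $b_0\ge1$, independent of $\delta_0$, with
$$\sum_{n\le N-2}\left(\|o_n\|^2+\|m_n-o_n\|^2+\|m_{n+1}-o_n\|^2\right)\le b_0N.$$
Define a positive nonincreasing sequence $r_n$ by
$$r_n^2=2b_0N+V_{N-1}+2\sum_{k=n}^{N-2}W_k.$$
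Summing (7) yields
$$r_n^2-3b_0N\le V_n\le r_n^2-b_0N. \tag{8}$$
In particular, $\rho_n\le r_n$ and $\|o_n\|\le r_n$ for $n\le N-2$.

### A.2 Each Period Reduces the Spread

**Lemma 1.** *There are constants $\varepsilon,\delta_0\in(0,1/8]$ such that, if $i,\dots,i+2C+1$ are good and $r_i\le N$, then $r_i-r_{i+2C+1}\ge\varepsilon$.*

*Proof.* Put $r=r_i$ and $W=\sum_{n=i}^{i+2C}W_n$. Since $r_i^2-r_{i+2C+1}^2=2W$, it suffices to prove $W\ge\varepsilon r$. Suppose instead that $W<\varepsilon r$. The implicit constants below do not depend on $\varepsilon$ or $\delta_0$.

*Step 1: truncation.* Let $f_j$ be the coordinate $\xi_j$ clipped to $[-4r,4r]$, and let $\Omega=\{\|\xi\|>4r\}$. For $i\le n\le i+2C$ and $\xi\in\Omega$, we have $\|\xi-o_n\|\ge\frac34\|\xi\|$ and $\rho_n\le\frac14\|\xi\|$. Thus
$$-q_n\ge\tfrac14\|\xi\|^2\ge r\|\xi\|\quad\text{on }\Omega. \tag{9}$$
It follows that $|\xi_j-f_j|\le|q_n|/r$ everywhere, and so
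$$\left|(\mathbb E_{n+1}-\mathbb E_n)(\xi_j-f_j)\right|\le W_n/r\le\varepsilon. \tag{10}$$

*Step 2: a reversal forces a small clipped variance.* Fix $j$, and take the odd $n\in[i+1,i+2C]$ with $y_n=e_j$. Put $f=f_j-\mathbb E_nf_j$, so that $|f|\le8r$. Goodness and (10) give
$$\mathbb E_{n\pm1}f\le-1+2\delta_0+\varepsilon\le-\tfrac12.$$
Equivalently, $\mathbb E_n[f(e^g-1)]\le-\frac12$ for both $g=d_nq_n$ and $g=-d_{n-1}q_{n-1}$.

Every real $g$ satisfies $0\le e^g-1-g\le g(e^g-1)$. Hence, in both cases,
$$\mathbb E_n[fg]\le-\tfrac12+8r\,\mathbb E_n[g(e^g-1)].$$
The last expectation equals $d_nW_n$ in the first case and $d_{n-1}W_{n-1}$ in the second. Divide by $d_n$ and $d_{n-1}$ respectively, and add:
$$\mathbb E_n[f(q_n-q_{n-1})]\le-N/\kappa+8\varepsilon r^2. \tag{11}$$

The function $q_n-q_{n-1}$ is affine. By (6), its gradient is
$$o_n-o_{n-1}=\tfrac12(s_n-s_{n-1})+O(1/N)=\tfrac12e_j+z,\qquad\|z\|\le2\delta_0,$$
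for large $N$. Both $f_j$ and $\xi_j-f_j$ are nondecreasing functions of $\xi_j$, so $\mathbb E_n[f\xi_j]\ge\operatorname{Var}_nf_j$. Also, $\operatorname{Var}_nf_j\le V_n\le r^2$, so Cauchy–Schwarz gives $|\mathbb E_n[f\,z\cdot\xi]|\le2\delta_0r^2$. Thus (11) implies
$$\tfrac12\operatorname{Var}_nf_j+N/\kappa\le(8\varepsilon+2\delta_0)r^2. \tag{12}$$

*Step 3: passing to a common time.* The quantity $d_kW_k$ is the sum of the two Kullback–Leibler divergences between $P_k$ and $P_{k+1}$. For $i\le k\le i+2C$, Pinsker's inequality and $r\le N$ give
$$\|P_{k+1}-P_k\|_1^2\le d_kW_k\le\kappa\varepsilon.$$
Since $f^2\le64r^2$, it follows from (12) that, for every $j$,
$$\operatorname{Var}_{i+1}f_j\le\mathbb E_{i+1}f^2\lesssim(\delta_0+\sqrt\varepsilon)r^2. \tag{13}$$

*Step 4: the tail.* On $\Omega$, we have
$$P_i-P_{i+1}=(e^{d_i|q_i|}-1)P_{i+1}\ge d_i|q_i|P_{i+1}.$$
By (9), this gives $W_i\ge d_ir^2\,\mathbb E_{i+1}[\|\xi\|^2\mathbf 1_\Omega]$. Since $r^2\ge N$,
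$$\mathbb E_{i+1}[\|\xi\|^2\mathbf 1_\Omega]\le\kappa\varepsilon N/r\le\kappa\varepsilon r^2.$$
Combining this with (13),
$$V_{i+1}\le2\sum_j\operatorname{Var}_{i+1}f_j+2\,\mathbb E_{i+1}[\|\xi\|^2\mathbf 1_\Omega]\lesssim(\delta_0+\sqrt\varepsilon)r^2.$$
On the other hand, (8) gives $V_{i+1}\ge r^2-2\varepsilon r-3b_0N$, and (12) gives $N\lesssim(\varepsilon+\delta_0)r^2$. Together these imply $1\lesssim\delta_0+\sqrt\varepsilon$, which is false for small enough $\varepsilon$ and $\delta_0$. ∎

*Proof of Proposition 1.* The interval $[n,N-1]$ contains at least $\lfloor(N-n)/\ell\rfloor-J$ disjoint blocks of $\ell$ consecutive good indices. Either $r_n>N$, or Lemma 1 applies to all these blocks. Since also $r_n\ge1$, both cases give $r_n\gtrsim(N-n-\ell J)_+$. Now apply (8). ∎

### A.3 From Variance to Volume

Part (a) of Theorem 1 is the case $J=0$, $n=0$ of Proposition 1, since $\|\Sigma_0\|\ge V_0/C$.

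For (b) and (c), consider a rollout, so that $s_n=m_n$. Put $\delta_1=\delta_0/\sqrt{2\ell}$. In both cases $\sum_n\|m_n\|^2\le4N$. Proposition 1 applies with $J=0$ in (b), and with $J=\lfloor N/(2\ell)\rfloor$ in (c) by Markov's inequality. Let $N'=N-\ell J\ge N/2$.

The Jacobian determinant of step $n$ is at least $1+h_n\lambda_nV_n$. This is always at least $1$, and it is at least $c(N'-n)^2/N$ for $n<N'$. Therefore
$$\det\frac{\partial\tilde u_N}{\partial\tilde u_0}\ge(c/N)^{N'}(N'!)^2\ge\left(\frac{cN}{4e^2}\right)^{N'}.$$
By (3), every Euler step is strictly monotone, hence injective. The endpoints of the rollouts under consideration lie in a ball of radius $O(1)$. The change of variables formula now proves (b) and (c).

By (b), the $\delta$-radius of any mixture policy on a zigzag trajectory is at most $(b/N)^{N/C}$ for $\delta\le\delta_0$. The matching bounds are proved in §C. ∎

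*Proof of Corollary 1.* Sample an ODE solution from the stated set at the grid times. Every index is good, so $V_n\ge c(N-n)^2-bN$. For $\lambda\in[\lambda_{n-1},\lambda_n)$, apply (7) to the pair of times $\lambda,\lambda_n$. The slope and both means are bounded, so $\operatorname{tr}\Sigma(u(\lambda),\lambda)\ge V_n-O(1)$. By Liouville's formula, the flow has Jacobian determinant
$$\exp\int_{\lambda_0}^{\lambda_N}\lambda\operatorname{tr}\Sigma\,d\lambda\ge e^{cN^2}.$$
The flow is injective and the endpoints are bounded, so change of variables completes the proof. ∎

## B Proof of Theorem 2: Lower Bounds

Constants in this section do not depend on $C$ or $a$. Suppose that a mixture policy has errors at most $a'=a/(2\kappa^2)$ at the states of the ripple. We prove that
$$V_n\ge\frac{cN(N-n)}{\ell_a}-bN\qquad(n<N). \tag{14}$$

### B.1 Counting Sign Changes

By (3), $e_1\cdot m$ is nondecreasing in the first coordinate of $u$. In (5), the vectors $u_n$ and $y_n$ point in opposite directions. Moving $u_n$ to the origin therefore gives
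$$(-1)^n\,e_1\cdot m(0,\lambda_n)\ge a'\qquad(n<N). \tag{15}$$
Define
$$F(\zeta)=\log\int e^{-\zeta\|\xi\|^2/2}\,p(d\xi),\qquad G=-F'.$$
The value $G(\zeta)$ is half the second moment of $P_{0,\sqrt\zeta}$. Thus $G$ is nonnegative, and it is nonincreasing because $F$ is convex.

Let $k=\lceil b\ell_a\rceil$ for a large constant $b$, and suppose $k\le n\le N-1-k$. Put
$$\tau=\frac k{\kappa N},\qquad\Delta=G(\zeta_{n-k})-G(\zeta_{n+k}),\qquad T=\tfrac12\|\xi\|^2-G(\zeta_n).$$
Take expectations under $P_{0,\lambda_n}$. For real $w$ with $|w|\le\tau$, the point $\zeta_n+w$ lies in $[\zeta_{n-k},\zeta_{n+k}]$, and so
$$\log\mathbb E e^{-wT}=F(\zeta_n+w)-F(\zeta_n)-wF'(\zeta_n)\le\tau\Delta.$$
The function $f(w)=\mathbb E[\xi_1e^{-wT}]$ is holomorphic for $|\operatorname{Re}w|<\tau$. By Cauchy–Schwarz,
$$|f(w)|\le\sqrt{2G(\zeta_n)}\,e^{\tau\Delta/2}\qquad(|w|\le\tau/2).$$

The value $f(\zeta_i-\zeta_n)$ is a positive multiple of $e_1\cdot m(0,\lambda_i)$. By (15), $|f(0)|\ge a'$, and $f$ has at least $\lfloor k/(4\kappa^2)\rfloor$ zeros in $(0,\tau/4]$. Jensen's formula on the disk of radius $\tau/2$ gives
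$$\left\lfloor\frac k{4\kappa^2}\right\rfloor\log2\le\log\frac{\sqrt{2G(\zeta_n)}}{a'}+\frac{\tau\Delta}2.$$

If $G(\zeta_n)\le N^2$, the first term on the right is at most a constant times $\ell_a$. Our choice of $k$ then forces $\tau\Delta\gtrsim k$, that is, $\Delta\gtrsim N$. Otherwise $G(\zeta_{n-k})>N^2$. In both cases,
$$G(\zeta_{n-k})\ge\min\{N^2,\ G(\zeta_{n+k})+cN\}.$$
Iterating over blocks of length $2k$, and using $G\ge0$, gives
$$G(\zeta_n)\ge\frac{cN(N-n)}{\ell_a}-bN\qquad(n\le N). \tag{16}$$

### B.2 Returning to the Trajectory

Fix $n<N$. Put $\nu=\lambda_nu_n$, $d=d_n$ and $Z=\int e^{\varphi_n}dp$. Jensen's inequality under $P_n$ gives
$$F(\zeta_n+d)-\log Z\ge-\nu\cdot m_n-\tfrac d2\,\mathbb E_n\|\xi\|^2.$$
The pointwise bound $-\nu\cdot\xi-d\|\xi\|^2/4\le\|\nu\|^2/d$ gives
$$F(\zeta_n+d/2)-\log Z\le\|\nu\|^2/d.$$
Subtract these, and use $F(\zeta_n+d/2)-F(\zeta_n+d)\ge\frac d2G(\zeta_{n+1})$. This yields
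$$\mathbb E_n\|\xi\|^2\ge G(\zeta_{n+1})-\frac{2\|\nu\|^2}{d^2}-\frac{2\|\nu\|\,\|m_n\|}d.$$
Since $\|\nu\|\lesssim d$ and $\|m_n\|\le2$, we obtain $V_n\ge G(\zeta_{n+1})-O(1)$. With (16), this proves (14).

When $\ell_a\le cN$, the case $n=0$ gives stiffness at least $\lambda_0V_0/C\ge cN^2/(C\ell_a)$. Next, (14) gives $1+h_n\lambda_nV_n\ge c(N-n)/\ell_a$, so
$$\prod_{n<N}\det(I+h_n\lambda_n\Sigma_n)\ge(c/\ell_a)^NN!\ge\left(\frac{cN}{e\,\ell_a}\right)^N.$$
The norm of a $C\times C$ matrix is at least the $C$-th root of its determinant, which proves the amplification bound. Taking $a=1$ gives the lower bounds on $\mathsf S$ and $\mathsf A$. ∎

## C Optimal Policies for Theorems 1 and 2

Fix any trajectory, with $C\le N^2$. Constants in this section do not depend on $C$. We assign one box of point masses to each step and arrange for it to dominate the posterior at that step.

The problem is invariant under orthogonal transformations, so we may assume $\|u_0\|_\infty\le M$. Define $o_n$ by (6) with $s_n=y_n$. Since $\|u_n-u_0\|\le\kappa$ and $\|u_n\|\lesssim N$, there is a constant $b_1\ge2$ with
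$$\|o_n\|_\infty\le b_1,\qquad\|y_n-o_n\|_\infty\le b_1,\qquad\|o_{n+1}-o_n\|\le b_1.$$

### C.1 Nested Shells

**Lemma 2.** *Let $B\ge4b_1$, and put*
$$R_k=B(2N-k),\qquad\gamma=\frac{B^2}{8\kappa},\qquad\eta=\frac2{e^\gamma-1}.$$
*Suppose that positive numbers $w$, $\bar\sigma$ and $\sigma_{kj}$, for $0\le k<N$ and $1\le j\le C$, satisfy*
$$\sum_j\sigma_{kj}^2=R_k^2,\qquad b_1+w\le\sigma_{kj}\le\bar\sigma,\qquad2\eta\bar\sigma\le w.$$
*Then some mixture policy supported on the points $o_k+(\pm\sigma_{k1},\dots,\pm\sigma_{kC})$ matches the trajectory. Its covariances satisfy $\|\Sigma_n-D_n\|\le3\eta\bar\sigma^2$ for diagonal matrices $D_n$ with $0\le(D_n)_{jj}\le\sigma_{nj}^2$.*

*Proof.* Set $\rho_n=R_n-B/2$, so that $\rho_n\ge BN$. By (6), we can add constants to the functions $\varphi_n$ so that
$$\varphi_{n+1}-\varphi_n=\tfrac{d_n}2\left(\rho_n^2-\|\xi-o_n\|^2\right).$$
A vertex $\xi$ of box $k$ has $\|\xi-o_k\|=R_k$. Hence $\|\xi-o_n\|$ is within $B|n-k|/4$ of $R_k$. It follows that $\|\xi-o_n\|\ge\rho_n+B/4$ for $n\ge k$, and $\|\xi-o_n\|\le\rho_n-B/4$ for $n<k$. The increment $\varphi_{n+1}-\varphi_n$ is therefore at most $-\gamma$ in the first case and at least $\gamma$ in the second. Summing,
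$$\varphi_n-\varphi_k\le-\gamma|n-k|\quad\text{on the vertices of box }k. \tag{17}$$

Given vectors $v_k$ with $\|v_k\|\le w$, let $Q_k$ be the product distribution on the vertices of box $k$ with mean $y_k+v_k$. It exists because $\sigma_{kj}\ge b_1+w$, and it depends continuously on $v_k$. Set $p=\sum_ke^{-\varphi_k}Q_k$. Then
$$P_n=\frac{Q_n+H_n}{Z_n},\qquad H_n=\sum_{k\ne n}e^{\varphi_n-\varphi_k}Q_k,\qquad Z_n\ge1.$$

For any unit vector $z$ and any $k,n$,
$$\int(z\cdot(\xi-y_n))^2\,dQ_k\le\bar\sigma^2+(w+2)^2\le2\bar\sigma^2.$$
Since $\sum_{k\ne n}e^{-\gamma|n-k|}\le\eta$, the bound (17) gives
$$\left\|\int(\xi-y_n)\,dH_n\right\|\le\sqrt2\,\eta\bar\sigma\le w,\qquad\left\|\int(\xi-y_n)(\xi-y_n)^\top dH_n\right\|\le2\eta\bar\sigma^2. \tag{18}$$
Thus the continuous map $(v_n)_n\mapsto\left(-\int(\xi-y_n)\,dH_n\right)_n$ sends a product of closed balls into itself. Brouwer's theorem provides a fixed point, at which every $P_n$ has mean $y_n$.

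At this fixed point,
$$Z_n\Sigma_n=\operatorname{Cov}(Q_n)+v_nv_n^\top+\int(\xi-y_n)(\xi-y_n)^\top dH_n.$$
Take $D_n=\operatorname{Cov}(Q_n)/Z_n$. The hypotheses imply $\eta\le1/2$, so (18) gives $\|v_n\|^2\le\eta\bar\sigma^2$ and then the stated bound. ∎

### C.2 Cubes Give Small Stiffness

Take $\sigma_{kj}=R_k/\sqrt C$, $w=BN/(2\sqrt C)$ and $\bar\sigma=4w$. Choose a constant $B\ge4b_1$ for which $\eta\le1/8$. Since $C\le N^2$, we have $w\ge b_1$, and so $\sigma_{kj}\ge2w\ge b_1+w$. Lemma 2 gives $\|\Sigma_n\|\le2\bar\sigma^2$. Hence $\mathsf S(N,C)\le bN^2/C$.

### C.3 Thin Boxes Give Small Amplification

Now let $C\le N$. Take $B=\sqrt{56\kappa\log N}$, so that $\eta=O(N^{-7})$. Put $w=b_1$, $\bar\sigma=2BN$ and $j(k)=1+(k\bmod C)$. Set $\sigma_{kj}=2b_1$ for $j\ne j(k)$, and determine $\sigma_{k,j(k)}$ from $\sum_j\sigma_{kj}^2=R_k^2$. Since $R_k^2\ge4b_1^2C$, Lemma 2 applies for large $N$.

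All atoms have norm at most $N^2$. If $\|u-u_n\|\le N^{-9}$, the posterior weights at $u$ and $u_n$ therefore differ by factors $1+O(N^{-7})$. Throughout this ball,
$$m(u,\lambda_n)=y_n+O(N^{-5}),\qquad\Sigma(u,\lambda_n)=D_n+O(N^{-3}). \tag{19}$$

Put $\Lambda=1+\kappa^2\bar\sigma^2/N=O(N\log N)$. Let $\Gamma_n$ be the diagonal matrix whose $j$-th entry is $\Lambda^{\#\{k<n\,:\,j(k)=j\}}$. Its entries differ by a factor of at most $\Lambda$, so $\|\Gamma_{n+1}^{-1}\|\,\|\Gamma_n\|\le\Lambda$.

The diagonal matrix $I+h_n\lambda_nD_n$ has entry at most $\Lambda$ in position $j(n)$ and entries $1+O(1/N)$ elsewhere. Hence, whenever $\|E\|=O(N^{-3})$,
$$\left\|\Gamma_{n+1}^{-1}\big(I+h_n\lambda_n(D_n+E)\big)\Gamma_n\right\|\le1+O(1/N). \tag{20}$$

Consider a rollout with $\|\tilde u_n-u_n\|\le N^{-9}$. Integrating (3) along the segment between these states shows, by (19), that the next step multiplies their difference by a matrix $I+h_n\lambda_n(D_n+E)$ of this form. Iterating (20) gives
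$$\|\tilde u_n-u_n\|\le b\,\Lambda^{\lceil N/C\rceil}\|\tilde u_0-u_0\|,$$
as long as all earlier differences are at most $N^{-9}$. By induction, the bound holds for every $n\le N$ if
$$\|\tilde u_0-u_0\|\le b^{-1}N^{-9}\Lambda^{-\lceil N/C\rceil}. \tag{21}$$

Letting $\tilde u_0\to u_0$ proves the upper bound on $\mathsf A$, which completes Theorem 2. By (19), every rollout satisfying (21) has prediction errors $O(N^{-5})$. For fixed $C$ and $\delta$, this gives $\mathsf R_\delta(N,C)\ge N^{-(1+o(1))N/C}$, which completes Theorem 1. ∎

## D Proof of Theorem 3

### D.1 The Teacher

Write $u=(u',u'')\in\mathbb R^C\times\mathbb R^D$, where $D=(L-1)C$ is chosen last. Define $v_0=1$ and
$$v_{n+1}=v_n\left(1-\frac{h_n^2}{\zeta_{n+1}(1+\zeta_nv_n)}\right),\qquad\theta_n=\frac{\lambda_nv_n}{1+\zeta_nv_n}.$$
Since $0<h_n<\lambda_{n+1}$, the numbers $v_n$ are positive and strictly decreasing. Also $\theta_n\le1/2$. Expanding the square verifies that
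$$(1+h_n\theta_n)^2(1+\zeta_nv_n)=1+\zeta_{n+1}v_{n+1}. \tag{22}$$

With $y_k$ from (4), let component $k$ of the data distribution, for $0\le k<N$, be the point mass at $y_k$ times $\mathcal N(0,v_kI_D)$. Give component $0$ weight $0.995$, and divide the remaining weight equally. Under component $k$,
$$u\sim\mathcal N(\lambda y_k,I_C)\otimes\mathcal N\big(0,(1+\lambda^2v_k)I_D\big).$$

Define the $2$-Lipschitz functions
$$\psi_n(u)=\|u'\|+\left|\,\|u''\|-\sqrt{D(1+\zeta_nv_n)}\,\right|.$$
A standard Gaussian vector $z\in\mathbb R^D$ satisfies $\mathbb E(\|z\|-\sqrt D)^2\le2$. By Markov's inequality under component $0$, there is $K_0\ge1$, depending only on $C$ and $\kappa$, such that $\psi_0(u_0)\le K_0$ with probability at least $0.99$. We work on this event. Take $\delta_1$ from Theorem 1 with $M=K_0$, and put
$$\delta=\delta_1/2,\qquad K=e^\kappa(K_0+2+4\kappa).$$

On the set $\{\psi_n\le K+2\}$ at time $t_n$, the log posterior odds of component $k\ne n$ against component $n$ equal
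$$-\frac D2(\chi-1-\log\chi)+O_N(\sqrt D),\qquad\chi=\frac{1+\zeta_nv_n}{1+\zeta_nv_k}\ne1.$$
These odds are exponentially small in $D$. The components' posterior means have norm $O(\sqrt D)$, and their posterior covariances have norm at most $1$. We can therefore choose $D$ so large that, for all $n<N$ and throughout $\{\psi_n\le K+2\}$,
$$\|m^*(u,\lambda_n)-(y_n,\theta_nu'')\|\le\delta,\qquad\|\nabla_um^*(u,\lambda_n)\|\le2\kappa. \tag{23}$$

### D.2 The Rollouts

Consider any sequence with $\|\tilde u_0-u_0\|\le1$ and
$$\tilde u_{n+1}=\tilde u_n+h_n\big(m^*(\tilde u_n,\lambda_n)+g_n\big),\qquad\frac1N\sum_n\|g_n\|^2\le1.$$
As long as $\psi_n(\tilde u_n)\le K$, equations (22) and (23) give
$$\psi_{n+1}(\tilde u_{n+1})\le(1+h_n)\,\psi_n(\tilde u_n)+2h_n(1+\|g_n\|).$$
Both $\sum_nh_n$ and $\sum_nh_n\|g_n\|$ are at most $\kappa$. By induction,
$$\psi_n(\tilde u_n)\le K\quad\text{for every }n. \tag{24}$$

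**Part (a).** Take $g_n=0$. By (23) and (24), the teacher's Euler map has Jacobian norm at most $\prod_n(1+2\kappa h_n)\le e^{2\kappa^2}$ throughout the unit ball around $u_0$.

**Part (b).** Let $(u_n)$ be the teacher's rollout. The DX rollout is $\tilde u_n=u_n+(\tilde u_0-u_0)$. By (24), the segment from $u_n$ to $\tilde u_n$ lies in $\{\psi_n\le K+2\}$. Hence (23) gives $\mathcal L(\tilde u_0)\le4\kappa^2\|\tilde u_0-u_0\|^2$.

**Part (c).** Suppose that a factorized mixture policy has $\mathcal L\le\delta^2$ on the ball of radius $\varrho\le1$ around $u_0$. Then (24) applies to all its rollouts from that ball. By (23), the predictions in the first chunk have root mean square distance at most $2\delta=\delta_1$ from the zigzag.

The first chunk evolves by itself under a mixture policy on $\mathbb R^C$. The ball of radius $\varrho$ around $u_0'$ is therefore contained in the set of Theorem 1(c), whose volume is at most $(b/N)^{N/2}$. It follows that $\varrho\le(b/N)^{N/(2C)}$. Enlarging $b$ proves (c). ∎
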